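\documentclass[10pt,a4paper]{article}

\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{microtype}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{openquestion}{Open question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\CAT}{\mathrm{CAT}}
\newcommand{\supp}{\operatorname{supp}}
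\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}

\title{Metric spaces in which no notion of mean concentrates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In non-positively curved spaces, barycenters can be estimated at a dimension-free parametric rate. In other spaces this can fail, and a common response is to change the definition of the mean. We determine how much can be gained in this way. For distributions supported in a ball of radius $r$, we minimize the worst-case error from $n$ samples over all estimators and over all notions of mean. We only require that the mean lie within distance $Cr$ of the support, possibly in a larger metric space. In the quadratic Wasserstein space over $\R^D$, $D\geq 3$, the optimal error is of order $r/C+r/\sqrt n$. Hence no mean that stays within a fixed multiple of the spread of the data obeys a law of large numbers that is uniform relative to this spread. Over all $\CAT(1)$ spaces, the optimal error is of order $\min(r,\tan(r)/\sqrt n)$ if $r<\pi/2$, and of order $r$ for every $n$ otherwise. Finally, under a metric entropy condition alone and for fixed $C\geq3$, the number of samples needed in the worst case lies between two positive powers of the entropy exponent. The lower bound already holds in flat tori.
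\end{abstract}

\section{Introduction}

The average of $n$ independent random vectors in a ball of radius $r$ of a Hilbert space is, in expectation, within $r/\sqrt n$ of their mean. This bound involves neither the dimension nor the distribution. Many data, such as probability measures, shapes and trees, lie in spaces with no linear structure, and a basic task of statistics in such spaces is to find a notion of mean with a similar guarantee. In this work, we show that in several spaces of interest no such notion exists, and we compute the best guarantee that remains available.

The usual notion of mean in a metric space $(M,d)$ is the barycenter, or Fr\'echet mean, of a distribution $\mu$. It is a minimizer of $b\mapsto\int d(x,b)^2\,\mathrm d\mu(x)$. Its behavior is well understood when $M$ is non-positively curved (NPC), that is, complete and $\CAT(0)$. Sturm \cite[Theorem 4.7]{sturm} proved that the inductive barycenter of $n$ samples has mean squared error at most $\sigma^2/n$, where $\sigma^2$ is the variance of $\mu$. Brunel and Serres \cite{BS23}, improving on Funano \cite{funano}, proved Hoeffding and Bernstein inequalities in which the dimension plays no role. The empirical barycenter satisfies similar bounds in every NPC space \cite{escande,BS25,BBS}.

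Outside of NPC spaces, the known guarantees come with conditions.
\begin{itemize}
\item In $\CAT(\kappa)$ spaces with $\kappa>0$, Brunel and Serres \cite[Section 5]{BS23} assume that the data lie in a ball of radius less than $\pi/(2\sqrt\kappa)$ and that the space satisfies a metric entropy condition with some exponent $p$. Their error is of order $\sqrt{p/n}$. Dimension-free bounds, under conditions on the support, were obtained later \cite{BS25,BBS}.
\item In the Wasserstein space, where barycenters were introduced in \cite{AC}, parametric rates are known when certain geodesics can be extended \cite{LPRS}. Slower rates hold under entropy or regularity assumptions \cite{ALP,CDM}.
\end{itemize}
It is easy to see that the barycenter needs some condition, since it may fail to be unique or continuous. This leaves open whether the fault lies with the space or with the definition. One may replace the barycenter with a median, an extrinsic mean, a regularized or linearized barycenter, or a notion that is yet to be invented.

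To settle this, we optimize over the definition. Consider distributions supported in some ball of radius $r$. We call a map $\mu\mapsto b(\mu)$ a \emph{$C$-central mean} if $b(\mu)$ is within distance $Cr$ of the support of $\mu$. We assume no continuity, equivariance or variational characterization, and $b(\mu)$ may belong to any metric space that contains $M$. Let $R_n(M,r,C)$ be the smallest worst-case expected error with which some $C$-central mean can be estimated from $n$ samples. For all $C\geq1$, and up to universal constant factors, we prove that
\begin{align}
R_n(\W(\R^D),r,C)&\asymp \frac rC+\frac r{\sqrt n}\qquad\text{if } D\geq3, \label{eq:introW}\\
\sup_{M\ \CAT(1)}R_n(M,r,C)&\asymp
\begin{cases}\min\left(r,\dfrac{\tan r}{\sqrt n}\right)&\text{if } r<\pi/2,\\[2mm] r&\text{if } r\geq\pi/2,\end{cases}\label{eq:introCAT}
\end{align}
where $\W(\R^D)$ is the quadratic Wasserstein space. By \eqref{eq:introW}, the error of a mean in $\W(\R^D)$ does not tend to zero when $C$ is fixed. The parametric rate is only available to a ``mean'' that may lie about $\sqrt n$ radii away from the data. By \eqref{eq:introCAT}, the threshold $\pi/(2\sqrt\kappa)$ of \cite{BS23}, and the deterioration of the bounds near it, cannot be avoided by any other notion of mean. We also show that a polynomial dependence on the entropy exponent cannot be avoided, even in flat tori. All these statements concern guarantees that are uniform over distributions. They do not contradict consistency for a fixed distribution.

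Two earlier lines of work are close to ours. The first consists of topological obstructions to the existence of continuous means \cite{eckmann}. These do not apply here, since $\W(\R^D)$ is contractible and our means may leave the space. The second is the theorem of Eskenazis, Mendel and Naor \cite{EMN} that a space with a barycenter map satisfying a variance inequality cannot coarsely contain all metric spaces. They contrast it with the universality of $\W(\R^3)$, due to Andoni, Naor and Neiman \cite{ANN}, which we use as well. Our argument borrows from \cite{EMN} the idea of following barycenters along a chain of overlapping sets. However, we assume no variance inequality, only that the mean can be estimated.

The paper is organized as follows. In Section~\ref{sec:def}, we define central means and give a way of constructing them. In Section~\ref{sec:lower}, we prove the lower bound from which the impossibility results follow. In Section~\ref{sec:W}, we treat Wasserstein spaces. In Section~\ref{sec:beyond}, we treat spaces with curvature bounded from above and spaces with bounded metric entropy.

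In what follows, balls are closed, $[k]=\{1,\ldots,k\}$, $\Z_m=\Z/m\Z$, and $\F_2$ is the field with two elements. We have not tried to optimize numerical constants.

\section{Central means and their risk in metric spaces}\label{sec:def}

\subsection{Central means}

Let $(M,d)$ be a metric space and $r>0$. Denote by $\Pc_r(M)$ the set of finitely supported probability measures on $M$ whose support is contained in some ball of radius $r$. Restricting to finite supports avoids questions of measurability and only makes lower bounds stronger. An \emph{extension} of $M$ is a metric space $\tilde M$ that contains $M$ isometrically. Its metric is also denoted by $d$.

\begin{definition}\label{def:central}
Let $C\geq1$. A $C$-central mean at scale $r$ is a map $b$ from $\Pc_r(M)$ to an extension $\tilde M$ of $M$ such that
$$\dist(b(\mu),\supp\mu)\leq Cr,\qquad\forall\mu\in\Pc_r(M).$$
For $n\geq1$, we set
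$$R_n(M,r,C)=\inf_{b,T}\ \sup_{\mu\in\Pc_r(M)}\E\left[d(T(X_1,\ldots,X_n),b(\mu))\right],$$
where $X_1,\ldots,X_n$ are i.i.d.\ with law $\mu$. The infimum is over all extensions $\tilde M$, all $C$-central means $b$ at scale $r$ with values in $\tilde M$, and all maps $T:M^n\to\tilde M$.
\end{definition}

Some requirement of this kind is needed to exclude constant maps. It is a weak one. Any minimizer of $b\mapsto\int d(x,b)^\alpha\,\mathrm d\mu(x)$, with $\alpha>0$, is $1$-central, as one sees by comparing it with the center of the ball. The definition also covers every regularized version whose bias is at most a constant times $r$. Moreover, $b$ may depend on $r$ and on $n$. Taking for $b(\mu)$ the center of a ball, and $T=X_1$, shows that
\begin{equation}\label{eq:trivial}
R_n(M,r,C)\leq r.
\end{equation}
If $M$ is NPC, then Sturm's theorem gives $R_n(M,r,C)\leq r/\sqrt n$. The next lemma shows that this rate is optimal, and it introduces the method that we will use.

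\begin{lemma}\label{lem:line}
If $M$ contains an isometric copy of $\R$, then $R_n(M,r,C)\geq r/(10\sqrt n)$.
\end{lemma}

\begin{proof}
Let $(b,T)$ have worst-case error $R$. Suppose that $\mu^{\otimes n}$ and $\nu^{\otimes n}$ are at total variation distance at most $1/2$. Then samples from $\mu$ and $\nu$ can be coupled so as to agree with probability at least $1/2$, and the triangle inequality gives $d(b(\mu),b(\nu))\leq4R$.

Let $j=\lceil4\sqrt n\rceil\leq5\sqrt n$. Consider the measures $\cos^2\theta\,\delta_0+\sin^2\theta\,\delta_{2r}$, where $\theta$ goes from $0$ to $\pi/2$ in $j$ equal steps. The Hellinger affinity between the $n$-th powers of two consecutive measures is $\cos^n(\pi/(2j))\geq1-\pi^2/128$, so their total variation distance is less than $1/2$. Repeating this on $q$ consecutive intervals of length $2r$ yields
$$2qr-2Cr\leq d(b(\delta_0),b(\delta_{2qr}))\leq4qjR.$$
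Let $q\to\infty$.
\end{proof}

\subsection{Means from chains of samples}

The proof above uses a sequence of distributions in which consecutive terms can produce the same sample. Conversely, a bound on how far such sequences can travel produces a mean. Say that $\bx\in M^n$ is a \emph{sample of} $\mu$ if all its entries are in $\supp\mu$. A \emph{chain} is a sequence $\mu_0,\bx_1,\mu_1,\ldots,\bx_t,\mu_t$, with $t\geq0$ and $\mu_s\in\Pc_r(M)$, such that each $\bx_s$ is a sample of both $\mu_{s-1}$ and $\mu_s$.

\begin{lemma}\label{lem:extension}
Let a number $\ell(\mu,\bx)\geq0$ be given for each $\mu\in\Pc_r(M)$ and each sample $\bx$ of $\mu$. Assume that for all chains, all $x\in\supp\mu_0$ and all $y\in\supp\mu_t$,
\begin{equation}\label{eq:chain}
d(x,y)\leq2Cr+\sum_{s=1}^t\big(\ell(\mu_{s-1},\bx_s)+\ell(\mu_s,\bx_s)\big).
\end{equation}
Then $R_n(M,r,C)\leq\sup_{\mu\in\Pc_r(M)}\E[\ell(\mu,(X_1,\ldots,X_n))]$.
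\end{lemma}

\begin{proof}
Form a weighted graph whose vertex set is the disjoint union of $M$, $\Pc_r(M)$ and the set of all samples. Join $x,y\in M$ by an edge of length $d(x,y)$. Join $\mu$ to each point of its support by an edge of length $Cr$, and to each of its samples $\bx$ by an edge of length $\ell(\mu,\bx)$. Let $\tilde M$ be the metric space obtained from the path distance by identifying points at distance zero.

A path between two points of $M$ consists of edges within $M$ and of excursions along chains. By \eqref{eq:chain}, no excursion is shorter than the distance in $M$ between its endpoints. Hence $\tilde M$ is an extension of $M$. Let $b(\mu)$ and $T(\bx)$ be the classes of the vertices $\mu$ and $\bx$, and define $T$ arbitrarily on the other elements of $M^n$. Then $b$ is $C$-central and $d(T(\bx),b(\mu))\leq\ell(\mu,\bx)$.
\end{proof}

\section{A lower bound for all central means}\label{sec:lower}

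\subsection{A family of graphs}

Fix integers $k,q\geq1$. Let $I=[k]\times\Z_{2q}$, whose elements we call \emph{labels}. Let $\Sc$ be the family of all $q$-element subsets of $I$, and let $\Omega=\F_2^{\Sc}$. Thus $\omega\in\Omega$ assigns a bit to each set of $q$ labels. Denote by $\one\in\Omega$ the constant function equal to $1$. For $i\in I$ and $\omega\in\Omega$, set
$$v(i,\omega)=\Big(i,\ \big(\omega(S)\big)_{S\in\Sc,\ S\ni i}\Big).$$
This records the label $i$ and the bits of the sets that contain it. Let $H_{k,q}$ be the graph whose vertices are the $v(i,\omega)$, and in which $v(i,\omega)$ is adjacent to $v(j,\omega)$ for all $\omega\in\Omega$ and all $i\neq j$. Denote its path metric by $\rho$. The graph is connected, because the bit of a set $S$ can be changed without moving from a vertex whose label is not in $S$.

\begin{lemma}\label{lem:far}
For all $i,j\in I$ and $\omega\in\Omega$, we have $\rho(v(i,\omega),v(j,\omega+\one))\geq q$.
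\end{lemma}

\begin{proof}
A path with at most $q-1$ edges uses at most $q$ labels, so some $S\in\Sc$ contains all of them. Every vertex of the path records the bit of $S$, and adjacent vertices agree on it. The two endpoints disagree on it, which is a contradiction.
\end{proof}

We will also use the bound
\begin{equation}\label{eq:size}
|\Sc|=\binom{2qk}{q}\leq(2ek)^q\leq(6k)^q.
\end{equation}

\subsection{The lower bound}

Here is the idea. Each $\omega$ defines a clique $\{v(i,\omega):i\in I\}$. A distribution on this clique does not depend on the bits of the sets that avoid all the labels in its support. We move the mass around the labels and flip each bit while it is invisible, until $\omega$ has become $\omega+\one$. The mass is divided into $k$ parts, and each part moves in its own random direction. All parts move at full speed, yet consecutive distributions have a common sample. The reason is that a sample which is biased in the direction of motion becomes an honest sample once this direction is averaged out.

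\begin{theorem}\label{thm:main}
Let $\phi$ be a map from the vertices of $H_{k,q}$ to a metric space $M$, and let $r,\Delta>0$. Assume the following.
\begin{enumerate}[(i)]
\item For all $\omega\in\Omega$ and all $J\subseteq I$ with $|J|\leq2k$, the points $\phi(v(i,\omega))$, $i\in J$, lie in a ball of radius $r$.
\item For all $\omega\in\Omega$ and $i,j\in I$, we have $d\big(\phi(v(i,\omega)),\phi(v(j,\omega+\one))\big)\geq\Delta$.
\end{enumerate}
Then, for all $n\geq1$ and $C\geq1$,
$$R_n(M,r,C)\geq\frac{\Delta-2Cr}{2640\,q}\,\min\left(1,\sqrt{\frac kn}\right).$$
\end{theorem}

\begin{proof}
Let $(b,T)$ be as in Definition~\ref{def:central}, with worst-case error $R$. Set
$$L=\max\left(22,\left\lceil\sqrt{8n/k}\right\rceil\right)\leq22\max\left(1,\sqrt{n/k}\right),\qquad Z=\Z_{2qL}.$$

\medskip\noindent\emph{Step 1: The distributions.}
For $y\in Z$ and $a\in\Z_{2q}$, let
$$\lambda_y(a)=\big(L-|y-aL|\big)_+^2,$$
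where $|\cdot|$ is the distance to $0$ in the cycle $Z$. If $y=aL+j$ with $0\leq j\leq L$, then $\lambda_y(a)=(L-j)^2$, $\lambda_y(a+1)=j^2$, and all other values vanish. In particular, $\sum_a\lambda_y(a)\geq L^2/2$.

Given $z=(z^1,\ldots,z^k)\in Z^k$, call the label $(u,a)$ \emph{active} if $\lambda_{z^u}(a)>0$. For $\omega\in\Omega$, let $\mu(z,\omega)$ be the probability measure proportional to
$$\sum_{(u,a)\in I}\lambda_{z^u}(a)\,\delta_{\phi(v((u,a),\omega))}.$$
At most $2k$ labels are active, so $\mu(z,\omega)\in\Pc_r(M)$ by (i). This measure does not depend on $\omega(S)$ if $S$ contains no active label.

\medskip\noindent\emph{Step 2: Poisson counts.}
Let $P_y$ be the law of a vector, indexed by $a\in\Z_{2q}$, of independent Poisson variables with means $\lambda_y(a)$. The Hellinger affinity between $P_y$ and $P_{y+1}$ equals
$$\exp\Big(-\frac12\sum_a\big(\sqrt{\lambda_y(a)}-\sqrt{\lambda_{y+1}(a)}\big)^2\Big)=e^{-1}.$$
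By Le Cam's inequality \cite[Lemma 2.3]{tsybakov}, the measure $\min(P_y,P_{y+1})$ has mass at least $e^{-2}/2>1/15$. Let $Q_{y,y+1}=Q_{y+1,y}$ be its normalization. It is at most $15P_y$ and at most $15P_{y+1}$. We can therefore define a probability measure $Q_{y,y}$ by
\begin{equation}\label{eq:mixture}
P_y=\frac1{30}Q_{y,y-1}+\frac{14}{15}Q_{y,y}+\frac1{30}Q_{y,y+1}.
\end{equation}
For $|y-y'|\leq1$, we then have $Q_{y,y'}=Q_{y',y}$ and $Q_{y,y'}\leq15P_y$.

Under $P_y$, the sum of the counts is Poisson with mean at least $L^2/2$. By Chebyshev's inequality, it is less than $L^2/4$ with probability at most $8/L^2$. Hence,
\begin{equation}\label{eq:enough}
Q_{y,y'}\big(\text{the sum of the counts is less than }L^2/4\big)\leq\frac{120}{L^2}\leq\frac14.
\end{equation}

\medskip\noindent\emph{Step 3: A random path of distributions.}
For each $u\in[k]$, draw $z_0^u\in Z$, a sign $\sigma^u\in\{-1,1\}$ and a phase $\xi^u\in\Z_{15}$, all uniform and independent. Denote by $\mathcal G$ the $\sigma$-field that they generate. Let $t=30qL$ and, for $0\leq s<t$, set
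$$z_{s+1}^u=\begin{cases}z_s^u+\sigma^u&\text{if } s\equiv\xi^u \pmod{15},\\ z_s^u&\text{otherwise.}\end{cases}$$
For each $s$, the variable $z_s^u$ is uniform and independent of $(\sigma^u,\xi^u)$, and so is $z_{s+1}^u$. Therefore, given either one of $z_s^u$ and $z_{s+1}^u$, the other one differs from it by $-1$, $0$ or $1$ with probabilities $1/30$, $14/15$ and $1/30$.

During the times $0,\ldots,t-1$, each $z^u$ occupies each element of $Z$ exactly $15$ times. Thus each label is active at exactly $15(2L-1)$ of these times. Since $15q(2L-1)<t$, for each $S\in\Sc$ there is a first time $\tau_S\in\{0,\ldots,t-1\}$ at which no label of $S$ is active.

Let $\omega_0$ be uniform in $\Omega$ and independent of $\mathcal G$. For $0\leq s\leq t$, set
$$\omega_s(S)=\begin{cases}\omega_0(S)&\text{if } s\leq\tau_S,\\ \omega_0(S)+1&\text{if } s>\tau_S,\end{cases}\qquad\qquad\mu_s=\mu(z_s,\omega_s).$$
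The times $\tau_S$ are $\mathcal G$-measurable, so each $\omega_s$ is uniform and independent of $\mathcal G$. The functions $\omega_s$ and $\omega_{s+1}$ differ only on sets with no active label at time $s$. Hence,
\begin{equation}\label{eq:sameomega}
\mu_s=\mu(z_s,\omega_{s+1})\qquad\text{and}\qquad\mu_{s+1}=\mu(z_{s+1},\omega_{s+1}).
\end{equation}
Finally, $\omega_t=\omega_0+\one$. By (ii) and the centrality of $b$, we always have
\begin{equation}\label{eq:endpoints}
d(b(\mu_0),b(\mu_t))\geq\Delta-2Cr.
\end{equation}

\medskip\noindent\emph{Step 4: A common sample for consecutive distributions.}
Fix $s<t$. Given $\mathcal G$ and $\omega_0$, draw independent vectors $N^1,\ldots,N^k$, where $N^u$ has law $Q_{z_s^u,z_{s+1}^u}$. The $k$ triples $(z_s^u,z_{s+1}^u,N^u)$ are independent of each other and of $\omega_{s+1}$. By \eqref{eq:mixture} and the symmetry of $Q$, the conditional law of $(N^u)_u$ is $\bigotimes_uP_{z_s^u}$ given $(z_s,\omega_{s+1})$, and it is $\bigotimes_uP_{z_{s+1}^u}$ given $(z_{s+1},\omega_{s+1})$.

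Consider the list that contains $N^u(a)$ copies of $\phi(v((u,a),\omega_{s+1}))$ for each label $(u,a)$. Let $G$ be the event that it has at least $n$ items. On $G$, draw $X_1,\ldots,X_n$ from the list uniformly without replacement. Given their number, the points of a Poisson process, listed in random order, are i.i.d.\ from the normalized intensity. Hence, by \eqref{eq:sameomega}, $X_1,\ldots,X_n$ are i.i.d.\ with law $\mu_s$ given $G$ and $(z_s,\omega_{s+1})$. They are also i.i.d.\ with law $\mu_{s+1}$ given $G$ and $(z_{s+1},\omega_{s+1})$. The triangle inequality through $T(X_1,\ldots,X_n)$ yields
$$\E\left[d(b(\mu_s),b(\mu_{s+1}))\,1_G\right]\leq2R.$$
Given $\mathcal G$ and $\omega_0$, \eqref{eq:enough} and Markov's inequality show that, with probability at least $1/2$, more than half of the vectors $N^u$ have sum at least $L^2/4$. In that case, the list has at least $kL^2/8\geq n$ items. Thus $P(G\mid\mathcal G,\omega_0)\geq1/2$. Since $\mu_s$ and $\mu_{s+1}$ are determined by $\mathcal G$ and $\omega_0$, it follows that
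$$\E[d(b(\mu_s),b(\mu_{s+1}))]\leq4R.$$
Summing over $s$ and using \eqref{eq:endpoints}, we obtain
$$\Delta-2Cr\leq4tR=120\,qLR\leq2640\,q\max\left(1,\sqrt{n/k}\right)R.\qedhere$$
\end{proof}

Since $k$ is arbitrary, we can take $k=n$ and get a bound that does not depend on the sample size.

\begin{corollary}\label{cor:coarse}
Let $r>0$ and let $h:[0,\infty)\to[0,\infty)$ be non-decreasing. Assume that every finite connected graph, with path metric $\rho$, has a map $\phi$ into $M$ such that $h(\rho(v,w))\leq d(\phi(v),\phi(w))\leq r\rho(v,w)$ for all vertices $v,w$. Then, for all $n,q\geq1$ and $C\geq1$,
$$R_n(M,r,C)\geq\frac{h(q)-2Cr}{2640\,q}.$$
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $H_{n,q}$. The image of a clique lies in the ball of radius $r$ around any of its points, and (ii) holds with $\Delta=h(q)$ by Lemma~\ref{lem:far}.
\end{proof}

\begin{remark}
If $h$ is unbounded, the corollary gives $\inf_nR_n(M,r,1)>0$, so $M$ cannot be NPC. We thus recover from Sturm's law of large numbers that NPC spaces are not coarsely universal \cite[Theorem 1]{EMN}. The same conclusion holds for any space in which, at every scale, some central mean satisfies a uniform law of large numbers.
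\end{remark}

\subsection{An example: Busemann spaces}

A geodesic space is a Busemann space if its distance is jointly convex. As noted in \cite{BS23}, this is enough for the inductive barycenter to be $(1/n)$-Lipschitz in each data point. It is not enough for any mean to be estimable at a uniform rate.

Indeed, let $M$ be the space $c_0$ of null sequences, with the norm $\|x\|=\|x\|_\infty+(\sum_{j\geq1}4^{-j}x_j^2)^{1/2}$. This norm is strictly convex, so $M$ is a Busemann space, and $\|x\|_\infty\leq\|x\|\leq2\|x\|_\infty$. Every finite metric space embeds isometrically in $(c_0,\|\cdot\|_\infty)$, so Corollary~\ref{cor:coarse} applies with $h(q)=rq/2$. Taking $q\geq8C$ gives $R_n(M,r,C)\geq r/10560$ for all $n$, $r$ and $C$. In view of \eqref{eq:trivial}, one sample is then as good as any number of samples, up to a constant factor.

\section{Means in Wasserstein spaces}\label{sec:W}

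Let $\W(\R^D)$ be the set of probability measures on $\R^D$ with two moments. Its metric is $d(\nu,\nu')=\inf\|X-X'\|_2$, where the infimum is over all couplings $X\sim\nu$, $X'\sim\nu'$, and $\|X\|_2^2=\E[|X|^2]$. We refer to \cite{villani} for the existence of optimal couplings and for the gluing of couplings with a common marginal. Here each data point is a measure $\nu$, and $\mu$ is a distribution of such measures. We use the following result.

\begin{lemma}[{\cite[Theorem 1]{ANN}}]\label{lem:ANN}
For every finite metric space $(V,\rho)$ and every $\varepsilon>0$, the metric space $(V,\sqrt\rho)$ embeds in $\W(\R^3)$ with bi-Lipschitz distortion at most $1+\varepsilon$.
\end{lemma}

\begin{theorem}\label{thm:W}
Let $D\geq3$. For all $n\geq1$, $r>0$ and $C\geq1$,
$$10^{-5}\max\left(\frac rC,\frac r{\sqrt n}\right)\leq R_n(\W(\R^D),r,C)\leq\frac{4r}C+\frac r{\sqrt n}.$$
The upper bound holds for all $D\geq1$.
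\end{theorem}

\begin{proof}[Proof of the lower bound]
The Dirac masses on a line form a copy of $\R$, so Lemma~\ref{lem:line} gives the term $r/\sqrt n$. The space $\W(\R^D)$ contains $\W(\R^3)$ isometrically, and dilations of $\R^3$ rescale its metric by any factor. By Lemma~\ref{lem:ANN}, every finite connected graph therefore has a map $\phi$ into $\W(\R^D)$ with
$$\frac r2\sqrt{\rho(v,w)}\leq d(\phi(v),\phi(w))\leq r\sqrt{\rho(v,w)}\leq r\rho(v,w).$$
Apply Corollary~\ref{cor:coarse} with $q=\lceil64C^2\rceil\leq65C^2$. This gives $R_n\geq2Cr/(2640\cdot65C^2)\geq10^{-5}r/C$.
\end{proof}

The upper bound rests on a decomposition into a forward and a backward martingale. This device is used in \cite{NPSS} to bound the displacement of reversible Markov chains.

\begin{proof}[Proof of the upper bound]
By \eqref{eq:trivial}, we may assume that $C\geq4$. For each $\mu\in\Pc_r(\W(\R^D))$, fix a ball of radius $r$ that contains its support. Gluing optimal couplings with the center of this ball gives random vectors $Y'$ and $X_\nu\sim\nu$, $\nu\in\supp\mu$, on one probability space, with $\|X_\nu-Y'\|_2\leq r$. Set $Y=\sum_\nu\mu(\{\nu\})X_\nu$ and let $o_\mu$ be the law of $Y$. Then
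\begin{equation}\label{eq:coupling}
\|X_\nu-Y\|_2\leq2r\qquad\text{and}\qquad\sum_\nu\mu(\{\nu\})\|X_\nu-Y\|_2^2\leq r^2.
\end{equation}
For a sample $\bx=(\nu_1,\ldots,\nu_n)$ of $\mu$, let
$$\varepsilon(\mu,\bx)=\Big\|\frac1n\sum_{j=1}^nX_{\nu_j}-Y\Big\|_2.$$
If $\bx$ is drawn from $\mu^{\otimes n}$, this is the error of an empirical mean in the Hilbert space $L^2$. By \eqref{eq:coupling}, its expectation is at most $r/\sqrt n$.

Let $\pi(\mu,\bx)$ be the joint law of $Y$ and $(J,X_{\nu_J})$, where $J$ is uniform in $[n]$ and independent of all the rest. Its first marginal $o_\mu$ depends only on $\mu$, and its second marginal depends only on $\bx$. Given a chain $\mu_0,\bx_1,\ldots,\bx_t,\mu_t$, we can therefore build a Markov chain
$$Y_0,\ (J_1,U_1),\ Y_1,\ \ldots,\ (J_t,U_t),\ Y_t$$
in which $(Y_{s-1},(J_s,U_s))$ has law $\pi(\mu_{s-1},\bx_s)$ and $(Y_s,(J_s,U_s))$ has law $\pi(\mu_s,\bx_s)$. Write
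$$Y_t-Y_0=\sum_{s=1}^t(U_s-Y_{s-1})-\sum_{s=1}^t(U_s-Y_s).$$

By the Markov property, the conditional expectation of $U_s-Y_{s-1}$ given the chain up to $Y_{s-1}$ is $\E[U_s-Y_{s-1}\mid Y_{s-1}]$. Under $\pi(\mu_{s-1},\bx_s)$, this is the conditional expectation of $n^{-1}\sum_jX_{\nu_j}-Y$ given $Y$, so its norm is at most $\varepsilon(\mu_{s-1},\bx_s)$. After these conditional expectations are subtracted, the terms of the first sum are orthogonal, and each has norm at most $2r$ by \eqref{eq:coupling}. The first sum thus has norm at most $2r\sqrt t+\sum_s\varepsilon(\mu_{s-1},\bx_s)$. The same argument applies to the second sum, with the Markov chain read backward. Hence,
$$d(o_{\mu_0},o_{\mu_t})\leq4r\sqrt t+\sum_{s=1}^t\big(\varepsilon(\mu_{s-1},\bx_s)+\varepsilon(\mu_s,\bx_s)\big).$$

Every point of $\supp\mu$ is within $2r$ of $o_\mu$, and $4r+4r\sqrt t\leq2Cr+4rt/C$ because $C\geq4$. Therefore \eqref{eq:chain} holds with $\ell=\varepsilon+2r/C$, and Lemma~\ref{lem:extension} concludes the proof.
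\end{proof}

The mean constructed in this proof is a point of an abstract extension. Its role is to show that the lower bound is sharp, and we do not propose it for applications.

Theorem~\ref{thm:W} rules out every bound of the form $\E[d(T,b(\mu))]\leq a_n\operatorname{diam}(\supp\mu)$ with $a_n\to0$, for every functional $b$ that stays within a fixed multiple of $\operatorname{diam}(\supp\mu)$ from the support. In particular, it rules out the bound $\sigma/\sqrt n$ of NPC spaces. The failure is not caused by rare events, as the next corollary shows.

\begin{corollary}\label{cor:proba}
Let $D\geq3$ and let $b$ be a $C$-central mean at scale $r$ on $\W(\R^D)$. For every $n\geq1$ and every estimator $T$, there is $\mu\in\Pc_r(\W(\R^D))$ such that, with probability greater than $1/3$,
$$d(T(X_1,\ldots,X_n),b(\mu))>\frac{10^{-5}}4\cdot\frac rC.$$
\end{corollary}

\begin{proof}
We use the median trick of \cite{NY}. Denote the right-hand side by $R$ and suppose that the conclusion fails. Apply $T$ to $j$ independent blocks of $n$ samples. Let $T'$ be the first of the $j$ outputs that is within $2R$ of more than half of the outputs and within $(C+2)r+R$ of $X_1$. If there is no such output, let $T'=X_1$.

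Since $d(X_1,b(\mu))\leq(C+2)r$, the error of $T'$ is always at most $2(C+2)r+R$. By Hoeffding's inequality, with probability at least $1-e^{-j/18}$, more than half of the outputs are within $R$ of $b(\mu)$. On that event, each of these outputs is eligible, and every eligible output is within $3R$ of $b(\mu)$. For large $j$, the worst-case expected error of $T'$ is thus less than $4R$. This contradicts Theorem~\ref{thm:W} with $nj$ samples.
\end{proof}

The space $\W(\R)$ is isometric to a closed convex subset of a Hilbert space, so its barycenters are estimated at the rate $r/\sqrt n$. This leaves one dimension undecided.

\begin{openquestion}
Is there $C\geq1$ such that $R_n(\W(\R^2),1,C)\to0$ as $n\to\infty$?
\end{openquestion}

\section{Means under curvature and entropy conditions}\label{sec:beyond}

We now return to the two hypotheses made in \cite[Section 5]{BS23}, namely an upper bound on the curvature and a bound on the metric entropy. We study them separately.

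\subsection{Background on CAT spaces}

A $\CAT(\kappa)$ space is a metric space whose small triangles are no thicker than those of the surface of constant curvature $\kappa$. We refer to \cite{BH} for the definition, and we assume throughout that such spaces are complete and geodesic. The case of any $\kappa>0$ reduces to $\kappa=1$ by rescaling. Multiplying the metric of a $\CAT(1)$ space by a factor at least $1$ gives a $\CAT(1)$ space. We need two classical constructions.

\paragraph{Cones.}
The Euclidean cone over $M$ consists of the points $sx$, with $s\geq0$ and $x\in M$, where all the points $0x$ are identified. Set
$$|sx|=s,\qquad\langle sx,s'x'\rangle=ss'\cos\big(\min(\pi,d(x,x'))\big),\qquad\bar d(u,w)^2=|u|^2+|w|^2-2\langle u,w\rangle.$$
If $M$ is $\CAT(1)$, then the cone with the metric $\bar d$ is NPC, by Berestovskii's theorem \cite[Theorem II.3.14]{BH}. For $o\in M$, the function $u\mapsto\langle u,o\rangle=\lim_{s\to\infty}(s-\bar d(u,so))$ is then concave and $1$-Lipschitz.

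\paragraph{Flag complexes.}
Let $H$ be a finite connected graph with vertex set $V$. Let $K(H)$ be the set of unit vectors $x\in[0,\infty)^V$ whose support is a clique of $H$, with its intrinsic spherical metric. We identify each vertex with the corresponding basis vector. By Gromov's criterion \cite[Theorem II.5.18]{BH}, $K(H)$ is $\CAT(1)$.

\begin{lemma}\label{lem:flag}
In $K(H)$, the distance between two vertices is at least their distance in $H$. Moreover, a clique with $j$ vertices lies in a ball of radius $\arccos(1/\sqrt j)$.
\end{lemma}

\begin{proof}
Fix $v_0\in V$ and let $F(x)=\sum_vx_v^2\,\rho(v_0,v)$. On a clique, $\rho(v_0,\cdot)$ takes at most two values, and they are consecutive. On the corresponding simplex, $F$ is therefore constant or equal to a constant plus $\sin^2\theta$, where $\theta$ is the distance to a face. Hence $F$ is $1$-Lipschitz, which proves the first claim. For the second, use the center of the simplex.
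\end{proof}

\subsection{Means in CAT spaces}

We first give an upper bound. Bounds of this type for the barycenter itself are the subject of \cite{BS25,BBS}. For completeness, we give a short argument for a different mean, defined through the cone.

\begin{proposition}\label{prop:cone}
Let $M$ be $\CAT(1)$ and $r<\pi/2$. There is a $1$-central mean $b$ at scale $r$, with values in $M$, and an estimator $T$ such that, for all $\mu\in\Pc_r(M)$,
$$\E[d(T(X_1,\ldots,X_n),b(\mu))]\leq\frac\pi2\cdot\frac{\tan r}{\sqrt n}.$$
\end{proposition}

\begin{proof}
Let $\beta$ be the barycenter of $\mu$ in the cone, and let $S_n$ be the inductive barycenter of $X_1,\ldots,X_n$ in the cone. That is, $S_1=X_1$, and $S_j$ is the point at a fraction $1/j$ of the geodesic from $S_{j-1}$ to $X_j$. Let $o$ be the center of a ball of radius $r$ that contains $\supp\mu$. By concavity and Jensen's inequality \cite[Theorem 6.2]{sturm}, both $\langle S_n,o\rangle$ and $\langle\beta,o\rangle$ are at least $\cos r$. We can thus write $\beta=|\beta|\,b(\mu)$ and $S_n=|S_n|\,T$. Here $|\beta|,|S_n|\geq\cos r$, and the points $b(\mu)$ and $T$ of $M$ are at distance less than $\pi/2$ from $o$.

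Minimizing $\E[\bar d(X_1,s\,b(\mu))^2]$ over $s\geq0$ shows that $\E[\langle X_1,b(\mu)\rangle]=|\beta|\geq\cos r$. Hence some point of the support is within $r$ of $b(\mu)$, and $b$ is $1$-central.

The variance of $\mu$ in the cone is at most $\E[\bar d(X_1,(\cos r)o)^2]\leq\sin^2r$. By \cite[Theorem 4.7]{sturm}, $\E[\bar d(S_n,\beta)]\leq\sin r/\sqrt n$. Finally, $\theta=d(T,b(\mu))$ is less than $\pi$, so
$$\bar d(S_n,\beta)\geq2\sqrt{|S_n||\beta|}\,\sin(\theta/2)\geq\frac{2\theta}\pi\cos r.\qedhere$$
\end{proof}

No notion of mean does better over the class of $\CAT(1)$ spaces, however large the constant $C$.

\begin{theorem}\label{thm:CAT}
Let $\psi_n(r)=\min(r,\tan(r)/\sqrt n)$ if $r<\pi/2$, and $\psi_n(r)=r$ otherwise. For all $n\geq1$, $r>0$ and $C\geq1$,
$$10^{-5}\,\psi_n(r)\leq\sup_{M\ \CAT(1)}R_n(M,r,C)\leq\frac\pi2\,\psi_n(r).$$
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:trivial} and Proposition~\ref{prop:cone}. For the lower bound, we distinguish three cases.

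If $r<\pi/4$, then $\tan r\leq4r/\pi$, and it suffices to apply Lemma~\ref{lem:line} to $M=\R$.

If $\pi/4\leq r<\pi/2$, let $k=\lfloor1/(2\cos^2r)\rfloor$. Then $k\geq1$, $k\geq\tan^2(r)/4$ and $\arccos(1/\sqrt{2k})\leq r$. Let $q\geq4Cr$ and $M=K(H_{k,q})$. By Lemmas~\ref{lem:far} and~\ref{lem:flag}, the inclusion of the vertices satisfies the hypotheses of Theorem~\ref{thm:main} with $\Delta=q$. Since $r\leq2$, we get
$$R_n(M,r,C)\geq\frac1{5280}\min\left(1,\frac{\tan r}{2\sqrt n}\right)\geq\frac{\psi_n(r)}{10560}.$$

If $r\geq\pi/2$, let $q\geq2\pi C$, and let $M$ be $K(H_{n,q})$ with its metric multiplied by $2r/\pi$. Every clique lies in a ball of radius $r$, and we can take $\Delta=2rq/\pi\geq4Cr$. Theorem~\ref{thm:main} gives $R_n(M,r,C)\geq r/(2640\pi)$.
\end{proof}

In particular, let $\eta\in(0,\pi/4)$ and $r=\pi/2-\eta$. In the worst case, any notion of mean needs a number of samples of order $\eta^{-2}$ to reach a small fixed accuracy.

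\subsection{Means under a metric entropy condition}

We finally drop all curvature assumptions and keep only the entropy condition of \cite{BS23}.

\begin{assumption}\label{assum:entropy}
There are $A\geq2$ and $p\geq1$ such that, for all $0<\alpha\leq s$, every ball of radius $s$ in $M$ can be covered by at most $(As/\alpha)^p$ balls of radius $\alpha$.
\end{assumption}

This condition holds with $A=3$ and $p=D$ in every flat torus $\R^D/\Lambda$, where $\Lambda$ is a lattice, because the balls of the torus are images of Euclidean balls. The first part of the next theorem shows that the rate $\sqrt{p/n}$ needs no curvature bound if the mean is suitably chosen. The other two parts show that a polynomial dependence on $p$ is necessary.

\begin{theorem}\label{thm:entropy}
Let $n\geq1$ and $r>0$.
\begin{enumerate}[(i)]
\item If $M$ satisfies Assumption~\ref{assum:entropy} and $C\geq3$, then $R_n(M,r,C)\leq c\,r\sqrt{p\log(A)/n}$, where $c$ is a universal constant.
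\item For all $C\geq1$, there is a finite metric space $M$ that satisfies Assumption~\ref{assum:entropy} with $A=2$ and $p=(6n)^{6C}$, and such that $R_n(M,r,C)\geq r/5280$.
\item For all $C\geq1$, there is a flat torus $M$ of dimension at most $(6n)^{132C^2}$ such that $R_n(M,r,C)\geq10^{-5}r/C$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $z\in M$, let $g_z=(6r-d(\cdot,z))_+$. For $\mu,\nu\in\Pc_r(M)$, let $\|\mu-\nu\|=\sup_z|\mu(g_z)-\nu(g_z)|$. Set $\ell(\mu,\bx)=3\|\mu-\hat\mu_{\bx}\|$, where $\hat\mu_{\bx}$ is the empirical measure of $\bx$. By the triangle inequality, \eqref{eq:chain} will hold with $C=3$ if we prove that, for all chains, $x\in\supp\mu_0$ and $y\in\supp\mu_t$,
$$d(x,y)\leq6r+3\sum_{s=1}^t\|\mu_{s-1}-\mu_s\|.$$

We proceed by induction on $t$. If $\dist(x,\supp\mu_t)\leq4r$, which covers the case $t=0$, then $d(x,y)\leq6r$. Otherwise, let $s\geq1$ be the first index with $\dist(x,\supp\mu_s)>4r$. Then $\mu_0(g_x)\geq4r$ and $\mu_s(g_x)\leq2r$, so the first $s$ terms contribute at least $6r$ to the right-hand side. Any entry $x'$ of $\bx_s$ belongs to $\supp\mu_{s-1}$, so $d(x,x')\leq6r$. The claim follows from the induction hypothesis, applied to $x'$, $y$ and the part of the chain that starts at $\mu_s$.

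If $\mu$ is supported in a ball of radius $r$, then $g_z$ vanishes on $\supp\mu$ unless $z$ lies in the concentric ball of radius $7r$. Moreover, $\|g_z-g_{z'}\|_\infty\leq d(z,z')$. For $\alpha\leq6r$, the restrictions of the $g_z$ to $\supp\mu$ thus have a uniform $\alpha$-net of size at most $1+(7Ar/\alpha)^p$. Dudley's entropy bound \cite[Section 2.14]{vdVW} gives $\E[\ell(\mu,(X_1,\ldots,X_n))]\leq c\,r\sqrt{p\log(A)/n}$. We conclude with Lemma~\ref{lem:extension}.

\medskip
(ii) Let $q=\lceil4C\rceil\leq5C$, and let $M$ be the vertex set of $H_{n,q}$ with the metric $r\rho$. Theorem~\ref{thm:main} with $\Delta=rq$ gives the lower bound. By \eqref{eq:size}, $\log_2|M|\leq\log_2(2qn)+(6n)^q\leq(6n)^{q+1}\leq p$. Any space with at most $2^p$ points satisfies Assumption~\ref{assum:entropy} with $A=2$.

\medskip
(iii) Let $k=n$ and $q=\lceil64C^2\rceil+1\leq66C^2$. For $i\in I$, let $\Omega_i$ be the subspace of all $\omega\in\Omega$ that vanish on every set containing $i$. These subspaces span $\Omega$. Let $w(\omega)$ be the smallest number of non-zero terms in a decomposition $\omega=\sum_i\omega_i$ with $\omega_i\in\Omega_i$. If $\omega$ is a sum of at most $q$ such terms, then it vanishes on some $S\in\Sc$. Hence $w(\one)\geq q+1$.

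We now realize $\sqrt w$ in a torus by lifting a binary code to a lattice, a classical construction that is used for non-embeddability results in \cite{KN}. Let $m=6|\Sc|$. There is a linear map $\Gamma:\Omega\to\F_2^m$ such that $\Gamma\omega$ has at least $m/4$ non-zero entries for all $\omega\neq0$. Indeed, by Hoeffding's inequality, a uniformly random linear map fails with probability at most $2^{|\Sc|}e^{-m/8}<1$. Let $D=m|I|$, and let $\Lambda\subseteq\Z^D$ be the lattice of all vectors whose reduction modulo $2$ belongs to
$$\Big\{(\Gamma\omega_i)_{i\in I}:\ \omega_i\in\Omega_i,\ \sum_i\omega_i=0\Big\}.$$
For $\omega=\sum_i\omega_i$ with $\omega_i\in\Omega_i$, let $\Phi(\omega)\in\R^D/\Lambda$ be the class of any integer lift of $(\Gamma\omega_i)_{i\in I}$. This class does not depend on the choices made. The squared distance between $\Phi(\omega)$ and $\Phi(\omega')$ is the smallest Hamming weight of $(\Gamma\omega_i)_{i\in I}$ over all decompositions of $\omega-\omega'$. After the torus is rescaled by the factor $r/\sqrt m$, we therefore have
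$$\frac r2\sqrt{w(\omega-\omega')}\leq d(\Phi(\omega),\Phi(\omega'))\leq r\sqrt{w(\omega-\omega')}.$$

Define $\phi(v(i,\omega))=\Phi(\bar\omega)$, where $\bar\omega$ agrees with $\omega$ on the sets that contain $i$ and vanishes on the others. Since $\bar\omega-\omega\in\Omega_i$, this point is within $r$ of $\Phi(\omega)$, so hypothesis (i) of Theorem~\ref{thm:main} holds. Since $w$ is subadditive and $w(\one)\geq q+1$, hypothesis (ii) holds with $\Delta=\frac r2\sqrt{q-1}\geq4Cr$. Hence $R_n(M,r,C)\geq2Cr/(2640\cdot66C^2)\geq10^{-5}r/C$. Finally, by \eqref{eq:size}, $D\leq12qn(6n)^q\leq(6n)^{2q}$.
\end{proof}

Flat tori are locally Euclidean. Part (iii) thus shows that no local curvature condition can replace the global NPC property when the radius $r$ is unrestricted. Unlike Theorems~\ref{thm:W} and~\ref{thm:CAT}, Theorem~\ref{thm:entropy} is not sharp. For fixed $C\geq3$, $A=2$ and large $p$, it places the number of samples needed to reach a small fixed accuracy between the orders $p^{1/(6C)}$ and $p$.

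\begin{openquestion}
Fix $\delta>0$ and $A\geq2$. Is there a constant $C$ such that, in every metric space satisfying Assumption~\ref{assum:entropy}, some $C$-central mean can be estimated to within any fixed fraction of $r$ from $O(p^\delta)$ samples?
\end{openquestion}

\begin{thebibliography}{99}

\bibitem{AC} M.~Agueh and G.~Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.}, 43, 2011.

\bibitem{ALP} A.~Ahidar-Coutrix, T.~Le Gouic, and Q.~Paris. Convergence rates for empirical barycenters in metric spaces: curvature, convexity and extendable geodesics. \emph{Probab. Theory Related Fields}, 177, 2020.

\bibitem{ANN} A.~Andoni, A.~Naor, and O.~Neiman. Snowflake universality of Wasserstein spaces. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 51, 2018.

\bibitem{BBS} Y.~Boukhateb, V.-E.~Brunel, and A.~J.~Stromme. Geometry and barycenters in large $\CAT(\kappa)$ spaces. arXiv:2610.17909, 2026.

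\bibitem{BH} M.~R.~Bridson and A.~Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.

\bibitem{BS23} V.-E.~Brunel and J.~Serres. Concentration of empirical barycenters in metric spaces. arXiv:2303.01144, 2023.

\bibitem{BS25} V.-E.~Brunel and J.~Serres. Finite sample bounds for barycenter estimation in geodesic spaces. arXiv:2502.14069, 2025.

\bibitem{CDM} G.~Carlier, A.~Delalande, and Q.~M\'erigot. Quantitative stability of barycenters in the Wasserstein space. \emph{Probab. Theory Related Fields}, 188, 2024.

\bibitem{eckmann} B.~Eckmann. R\"aume mit Mittelbildungen. \emph{Comment. Math. Helv.}, 28, 1954.

\bibitem{escande} P.~Escande. On the concentration of the minimizers of empirical risks. \emph{J. Mach. Learn. Res.}, 25, 2024.

\bibitem{EMN} A.~Eskenazis, M.~Mendel, and A.~Naor. Nonpositive curvature is not coarsely universal. \emph{Invent. Math.}, 217, 2019.

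\bibitem{funano} K.~Funano. Rate of convergence of stochastic processes with values in $\R$-trees and Hadamard manifolds. \emph{Osaka J. Math.}, 47, 2010.

\bibitem{KN} S.~Khot and A.~Naor. Nonembeddability theorems via Fourier analysis. \emph{Math. Ann.}, 334, 2006.

\bibitem{LPRS} T.~Le Gouic, Q.~Paris, P.~Rigollet, and A.~J.~Stromme. Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. \emph{J. Eur. Math. Soc.}, 25, 2023.

\bibitem{NPSS} A.~Naor, Y.~Peres, O.~Schramm, and S.~Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. \emph{Duke Math. J.}, 134, 2006.

\bibitem{NY} A.~S.~Nemirovsky and D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{sturm} K.-T.~Sturm. Probability measures on metric spaces of nonpositive curvature. In \emph{Heat Kernels and Analysis on Manifolds, Graphs, and Metric Spaces}, Contemp. Math. 338. Amer. Math. Soc., 2003.

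\bibitem{tsybakov} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{vdVW} A.~W.~van der Vaart and J.~A.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\end{document}
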